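\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em,itemsep=0.1em}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eor}{\mathcal{E}_{\mathrm{or}}}
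\newcommand{\ef}{\varepsilon_{\mathrm{feat}}}
\newcommand{\F}{\mathcal{F}}

\title{\bf The Price of Pairwise Message Passing on the\\
Sparse Two-Class Block Model: A Three-Halves Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much accuracy does a linearized message-passing rule give up when its
depth is chosen optimally? We answer this for the pairwise classifier whose
depth dependence was studied by Baranwal (2026), on the limit tree of the
sparse contextual stochastic block model with two balanced classes and
symmetric, informative features. Let $\err(\ell)$ be its error at depth
$\ell$, let $\err^*$ be the optimal error among all local classifiers, and
put $L=2+\log(1/\err^*)$. We prove that
$\inf_\ell\err(\ell)\le C\,\err^*L^{3/2}/\log L$ in every such model, and we
construct models with four-valued features in which every depth loses a
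factor of this order. For edge parameters $a>b$ with $ab\ge1$ and
Kesten--Stigum ratio $\kappa\ge2$ we obtain three finer results. The worst
ratio over feature laws has order $(a/b)^{1/4}\kappa/\log\kappa$. The
large-depth error floor, previously bounded by $16/(\kappa-1)$, has order
$(a/b)^{1/4}\kappa^{-1/2}e^{-(\sqrt a-\sqrt b)^2/2}$ for every feature law.
Tuning one scalar weight along with the depth brings the rule within a
constant factor of $\err^*$. The constants in these statements are absolute,
but they are large.
\end{abstract}

\section{Introduction}

A graph neural network combines a vertex's own feature with evidence
collected from its surroundings. The sparse contextual stochastic block model
(CSBM) \cite{dsmm} is a setting in which the quality of that combination can
be measured exactly. Each vertex has a hidden label and a noisy feature, and
two vertices are joined with probability $a/n$ or $b/n$ according to whether
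their labels agree. The best local classifier is belief propagation (BP), a
nonlinear recursion. Baranwal, Fountoulakis and Jagannath \cite{bfj} derived
an additive alternative, the \emph{pairwise rule}, which labels a vertex $o$
by the sign of
\begin{equation}\label{eq:T}
T_\ell=\sum_{k=0}^{\ell}\ \sum_{v:\,d(o,v)=k}2\artanh\big(\gamma^k t(X_v)\big).
\end{equation}
Here $\gamma=(a-b)/(a+b)$, and $t(X_v)$ is the posterior mean of the label of
$v$ given its feature.

Baranwal \cite{bar} studied the error $\err(\ell)$ of this rule in terms of
the Kesten--Stigum ratio $\kappa=\gamma^2\Delta$, where $\Delta=(a+b)/2$. For
$\kappa>1$ he placed the large-depth error between $e^{-\Delta}\ef$ and
$16/(\kappa-1)$, where $\ef$ is the error of a single feature, and he asked
for its true order. He also found that the error can increase with depth,
recommended tuning the depth, and measured in simulations a gap to BP that he
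called the price of linearization. These findings lead to the following
question.
\begin{quote}
\emph{After its depth has been tuned, by what factor can the error of the
pairwise rule exceed the optimal error?}
\end{quote}
This factor limits what any better local architecture could gain. We
determine its worst-case order.

\subsection{Contributions}

All results concern the limit tree of the balanced two-class model, with
symmetric and informative features (Assumptions~\ref{ass:sym}
and~\ref{ass:inf}). We write $\err^*$ for the optimal local error, and
$\asymp$ for equality up to absolute constant factors.

\paragraph{An example on which every depth fails (Theorem~\ref{thm:price}).}
Whenever $\kappa\ge2$ and $ab\ge1$,
\[
\sup_{\text{feature laws}}\ \frac{\inf_\ell\err(\ell)}{\err^*}
\ \asymp\ \Big(\frac ab\Big)^{1/4}\frac{\kappa}{\log\kappa}.
\]
The lower bound uses features with four values. At depth one the rule knows
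too little about the labels of the neighbours. At every larger depth it
drowns out the feature of the root. Gaussian features show the same effect:
for $\gamma$ bounded away from $1$, their worst ratio has order
$\kappa/(\log\kappa)^{3/2}$ (Proposition~\ref{prop:gauss}).

\paragraph{No example is worse (Corollary~\ref{cor:law}).}
With no restriction on $ab$ or $\kappa$, the ratio is at most
$CL^{3/2}/\log L$, where $L=2+\log(1/\err^*)$. Our example attains this order
when $ab=1$. In particular, the tuned rule always has the optimal error
exponent as $\err^*\to0$.

\paragraph{The order of the floor (Theorem~\ref{thm:floor}).}
For $\kappa\ge2$ and $ab\ge1$, the error at large depth has order
\begin{equation}\label{eq:F}
\F=\Big(\frac ab\Big)^{1/4}\frac{1}{\sqrt\kappa}\,
\exp\Big(-\frac{(\sqrt a-\sqrt b)^2}{2}\Big)
\end{equation}
for every feature law. Thus the bound $16/(\kappa-1)$ can be improved to
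$C\F$ and no further. In particular, the floor does not come down to the order
$e^{-\Delta}\ef$, the target suggested in \cite[Section~6]{bar}.

\paragraph{One weight removes the loss (Theorem~\ref{thm:repair}).}
In the same range, allow the terms with $k\ge1$ in \eqref{eq:T} to be
multiplied by a common scalar. A suitable scalar and depth give error at most
$C\err^*$. The unbounded part of the price therefore comes from the relative
weights in \eqref{eq:T}. Additivity itself costs only a constant factor.

\subsection{Related work}

\paragraph{The pairwise rule.}
The closest work is \cite{bar}, which supplies the setting and the question.
We use its elementary facts about messages and its observation that the rule
is Bayes optimal at depth one. Its results on depth saturation below the
threshold concern a different question and are not used here.

\paragraph{Linear estimators on trees.}
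Second-moment bounds of order $1/(\kappa-1)$ go back to \cite{ks,ekps}. Cai,
Liang and Rakhlin \cite{clr} proved exponential bounds of the form
$e^{-(\kappa-1)/2}$ for linearized message passing with revealed labels, and
the same factor appears in the analysis of exact BP in \cite{acgp}.
Theorem~\ref{thm:floor}(i) is a version of that bound for the pairwise rule on
the Poisson tree, and we claim no novelty for its form. Garnier-Brun, Kulka
and Lucibello \cite{gkl} note that on a binary tree at low noise, the error of
the majority vote is dominated by a tie between the two children of the root.
Such ties also drive our lower bound when $\gamma$ is close to $1$.

\paragraph{Optimal error rates in block models.}
The optimality of BP is studied in \cite{mns,mx,yp}. Comparison with an oracle
that knows the other labels is a standard method. It gives the optimal error
exponent $(\sqrt a-\sqrt b)^2/2$ without features \cite{zz,gmzz}, and Abbe,
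Fan and Wang \cite{afw} show that a linearized spectral estimator attains the
oracle's exponent in a contextual model with growing degrees. The weight in
Theorem~\ref{thm:repair} follows the same idea of imitating the oracle. Those
rate results allow a factor $1+o(1)$ in the exponent, which hides every effect
studied here. We need estimates up to constant factors, uniformly in the
feature law.

\section{Model and preliminaries}

\subsection{The limit tree}

Fix $a>b>0$ with $\Delta>1$. The root $o$ has a uniform label
$y_o\in\{\pm1\}$. Independently, each vertex has $\Poi(a/2)$ children with its
own label and $\Poi(b/2)$ children with the opposite label. Given the labels,
the features $X_v\sim\Prob_{y_v}$ are independent. A classifier sees the tree
and the features. We write $N_k$ for generation $k$. This tree is the local
limit of the sparse CSBM, so errors at each fixed depth are limits of
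finite-graph errors \cite[Remark~3.7]{bar}. Infima over depth are taken after
$n\to\infty$.

We use the abbreviations
\[
s=\sqrt{ab},\qquad \theta=\artanh\gamma=\tfrac12\log\frac ab,\qquad
\Gamma=e^{\theta/2}=\Big(\frac ab\Big)^{1/4},\qquad
H=\Delta-s=\frac{(\sqrt a-\sqrt b)^2}{2}.
\]
Then $\Delta=s\cosh\theta$, $\kappa/2\le H\le\kappa$ and
$\F=\Gamma e^{-H}/\sqrt\kappa$.

\subsection{Assumptions}

Let $\Pb=(\Prob_++\Prob_-)/2$, with expectation $\Eb$, and define $t$ by
$d\Prob_\pm=(1\pm t)\,d\Pb$. We impose the first two assumptions of
\cite{bar}. No density assumption is needed.

\begin{assumption}[symmetry]\label{ass:sym}
The laws $\Prob_+$ and $\Prob_-$ are mutually absolutely continuous and are
exchanged by a measurable involution.
\end{assumption}

\begin{assumption}[information]\label{ass:inf}
$\vartheta:=\Eb\,t^2>0$.
\end{assumption}

Under $\Pb$, the variable $t$ is symmetric and $|t|<1$ almost surely. Hence
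also $\vartheta=\E_+t^2$. Put $\xi=\artanh t$, which is half the
log-likelihood ratio. The Bhattacharyya coefficient and the Bayes error of one
feature are
\[
Z=\Eb\sqrt{1-t^2}=\Eb\sech\xi,\qquad \ef=\tfrac12\Eb(1-|t|).
\]
They satisfy $Z^2\le\Eb(1-t^2)\le4\ef$.

\subsection{The classifiers}

Write $M_k=2\artanh(\gamma^kt)$ for the message in \eqref{eq:T}. As in
\cite{bar}, $\err(\ell)=\Prob(y_oT_\ell\le0)$ counts ties as errors. Our lower
bounds hold under any tie-breaking rule. Let $\err^*$ be the infimum of the
error over all classifiers that see a neighbourhood of some fixed finite
depth. This is the limiting error of exact BP. The \emph{price} of the
pairwise rule is
\[
\Pi(a,b)=\sup_{\Prob_\pm}\ \frac{\inf_{\ell\ge0}\err(\ell)}{\err^*}\ \ge\ 1,
\]
where the supremum is over feature laws satisfying both assumptions. The depth
may depend on the whole model, including the feature law.

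The \emph{oracle} sees $X_o$ and the labels of $N_1$. Its log-likelihood ratio
is $2(\xi_o+\theta J)$, where $\xi_o=\xi(X_o)$ and $J=\sum_{v\in N_1}y_v$. Let
$\eor$ be its Bayes error. Given the oracle's data, all other observations are
independent of $y_o$. Therefore $\eor\le\err^*$.

\section{Main results}

Assumptions~\ref{ass:sym} and~\ref{ass:inf} hold throughout. The letters $c$
and $C$ denote positive absolute constants. For $\kappa>1$, set
$\ell_\vartheta=\lceil3+\log_\kappa(1/\vartheta)\rceil$.

\subsection{Above the threshold: the order of the floor}

\begin{theorem}[error floor]\label{thm:floor}\leavevmode
\begin{enumerate}
\item If $\kappa>1$, then
$\limsup_{\ell\to\infty}\err(\ell)\le e^{-(\kappa-1)/2}$.
\item If $\kappa\ge2$ and $ab\ge1$, then $\err(\ell)\le C\F$ for every
$\ell\ge\ell_\vartheta$, and $\liminf_{\ell\to\infty}\err(\ell)\ge c\F$.
\end{enumerate}
\end{theorem}

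At $\kappa=17$, where $16/(\kappa-1)$ equals $1$, part (i) gives $e^{-8}$.
Part (ii) shows that the coefficient $1/2$ in the exponent is best possible,
since $H/\kappa\to1/2$ as $\gamma\to0$. It also shows that four layers give
error $O(\F)$ whenever $\vartheta\ge1/\kappa$. Stronger features do not change
the order of the floor, although they make the optimal error arbitrarily
small.

\subsection{The optimal error, and an additive rule that attains its order}

\begin{theorem}[one weight suffices]\label{thm:repair}
Let $\kappa\ge2$, $ab\ge1$ and $\ell\ge\ell_\vartheta$. Let
$\widetilde\err(\ell)$ be the error of the sign of
\[
T_0+w_\ell\,(T_\ell-T_0),\qquad
w_\ell=\frac{\log(a/b)}{\sum_{k=1}^{\ell}(\gamma\Delta)^{k-1}\,\E_+M_k},
\]
with ties counted as errors. Then
$\eor\le\err^*\le\min\{\err(1),\widetilde\err(\ell)\}\le C\eor$.
\end{theorem}

Formula \eqref{eq:oracle} below gives $\eor$ explicitly. In this range, it is
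therefore the sharp form of the universal lower bound $e^{-\Delta}\ef$ of
\cite[Proposition~3.4]{bar}.

\subsection{The price at the best depth}

\begin{theorem}[price of the pairwise rule]\label{thm:price}\leavevmode
\begin{enumerate}
\item In every model, $\Pi(a,b)\le4+12\kappa e^{2\kappa}$. Depth one achieves
this bound.
\item If $\kappa\ge2$ and $ab\ge1$, then
$\Pi(a,b)\asymp(a/b)^{1/4}\,\kappa/\log\kappa$.
\item If $\kappa\ge2$ and $ab<1$, then $\Pi(a,b)\le C\kappa^{3/2}/\log\kappa$.
\end{enumerate}
Consequently, the supremum of $\Pi(a,b)$ over all $(a,b)$ with a given ratio
$\kappa\ge2$ has order $\kappa^{3/2}/\log\kappa$, and this order is attained
at $ab=1$.
\end{theorem}

For large $\kappa$, the lower bound comes from the following law.

\begin{example}[features worth half a neighbour]\label{ex:main}
Let $ab\ge1$ and $f=9\cosh(\theta/2)\log\kappa/\kappa$. By \eqref{eq:range}
below, $f\to0$ uniformly as $\kappa\to\infty$. Let $\Pb$ be the symmetric law
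on the real line with
\[
\Pb\big(|X|=\theta/2\big)=f,\qquad \Pb\big(|X|=2\log\kappa\big)=1-f,
\]
and set $d\Prob_\pm=(1\pm\tanh x)\,d\Pb$. Then $\xi(x)=x$.
\end{example}

The rare value carries exactly half the evidence of one labelled neighbour. At
the root it cannot be cancelled by any integer number of neighbours, so it
breaks ties well, and the oracle's error is at most of order $\F f/\Gamma^2$.
At a neighbour it is a poor substitute for the label, and it lowers the
exponent of the one-layer rule by an amount of order $\kappa f/\Gamma$. We
choose $f$ to make that amount logarithmic in $\kappa$. This is enough to
leave every depth with error at least $c\F$.

\begin{corollary}[three-halves law]\label{cor:law}
In every model, with $L=2+\log(1/\err^*)$,
\[
\inf_{\ell\ge0}\err(\ell)\ \le\ C\,\err^*\,\frac{L^{3/2}}{\log L}.
\]
There are models with $\err^*\to0$ in which
$\err(\ell)\ge c\,\err^*L^{3/2}/\log L$ for every $\ell\ge0$.
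\end{corollary}

\begin{proposition}[Gaussian features]\label{prop:gauss}
Fix $\gamma_0<1$, and let $\gamma\le\gamma_0$ and $\kappa\ge2$. Take
$\Prob_\pm=\mathcal N(\pm\mu,\sigma^2I)$ and $\zeta=\|\mu\|/\sigma$. Then, up
to factors depending only on $\gamma_0$,
\[
\sup_{\zeta>0}\ \frac{\inf_\ell\err(\ell)}{\err^*}
\quad\text{has order}\quad\frac{\kappa}{(\log\kappa)^{3/2}}.
\]
\end{proposition}

\section{Proofs}

By symmetry, we compute the errors of the additive rules conditionally on
$y_o=+1$. We write $\kappa_0$ for a sufficiently large absolute constant, and
put $r=\theta/\gamma$. For $y>0$ we have $\tanh y\ge y/(1+y)$ and
$(1+y)^2\le3(1+y^2/2)\le3\cosh y$. Hence
\begin{equation}\label{eq:elem}
1\le r\le1+\theta,\qquad y^2\sech y\le3\tanh^2y.
\end{equation}
Suppose that $\kappa\ge2$ and $ab\ge1$. Then
$\kappa=s(\cosh\theta-\sech\theta)\ge\cosh\theta-1$ and
$\gamma^2s=\kappa/\cosh\theta$, so
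\begin{equation}\label{eq:range}
\cosh\theta\le\kappa+1,\qquad \Gamma^2=e^\theta\le3\kappa,\qquad
\gamma^2s\ge\tfrac23,\qquad \F\asymp\frac{e^{-H}}{\gamma\sqrt s}.
\end{equation}
In particular, $\theta$ and $r$ are $O(\log\kappa)$ in that range.

Let $p_s$ be the law of the difference of two independent $\Poi(s/2)$
variables. Since $a=se^\theta$ and $b=se^{-\theta}$,
\begin{equation}\label{eq:J}
\Prob(J=j\mid y_o=\pm1)=e^{-H}p_s(j)e^{\pm\theta j}.
\end{equation}
The local central limit theorem, together with positivity and continuity for
bounded $s$, gives the following for $s\ge1$ and each fixed $K$:
\begin{equation}\label{eq:llt}
p_s(j)\le C/\sqrt s\quad\text{for all }j,\qquad
p_s(j)\ge c_K/\sqrt s\quad\text{for }|j|\le K\sqrt s.
\end{equation}

\subsection{Preliminary lemmas}

\begin{lemma}[the oracle]\label{lem:oracle}
With $G(x)=\sum_{j\in\mathbb Z}p_s(j)e^{-|x+\theta j|}$,
\begin{equation}\label{eq:oracle}
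\eor=\tfrac12e^{-H}\,\Eb\big[G(\xi)\sech\xi\big].
\end{equation}
\begin{enumerate}
\item In every model,
$\eor\ge\max\big\{\tfrac14Z^2e^{-2H},\ e^{-\Delta}\ef,\
\tfrac14e^{-\Delta}\sqrt b\,(Z/2-\sqrt b/a)\big\}$.
\item If $\kappa\ge2$ and $ab\ge1$, then
\[
c\,\frac{e^{-H}}{\sqrt\kappa}\max\{\ef,\ Z-2\kappa^{-4}\}\ \le\ \eor\ \le\ CZ\F.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Bayes error between densities $p$ and $q$ is $\frac12\int\min(p,q)$. So
\eqref{eq:oracle} follows from \eqref{eq:J} and $1\pm t=e^{\pm\xi}\sech\xi$.

(i) Cauchy--Schwarz gives $(\int\sqrt{pq})^2\le2\int\min(p,q)$, and here
$\int\sqrt{pq}=Ze^{-H}$. This is the first bound. The term $j=0$ gives the
second, because $p_s(0)\ge e^{-s}$. For the third, also keep the term
$j=\pm1$ whose sign is opposite to that of $\xi$, and use
$p_s(1)\ge se^{-s}/2$. With $\epsilon=1-|t|$, this gives
\[
\eor\ge\tfrac14e^{-\Delta}\,\Eb\big[\epsilon+\min(a\epsilon,b)\big].
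\]
The bracket is at least $\sqrt{\epsilon b}$ when $\epsilon\ge b/a^2$. It is
therefore always at least $\sqrt b(\sqrt\epsilon-\sqrt b/a)$. Finally,
$\Eb\sqrt\epsilon\ge Z/2$.

(ii) The function $x\mapsto\sum_je^{-|x+\theta j|}$ has period $\theta$.
Summing two geometric series gives
\begin{equation}\label{eq:lattice}
\sum_je^{-|x+\theta j|}=\frac{\cosh(x-\theta/2)}{\sinh(\theta/2)}
\le\coth(\theta/2)\le\frac2\gamma\qquad(0\le x\le\theta).
\end{equation}
With \eqref{eq:llt} and \eqref{eq:range}, this proves the upper bound.

For the lower bound, first note that $\theta\sqrt s\ge c\log\kappa$. This is
clear if $\theta\ge\frac12\log\kappa$, and otherwise
$\theta^2s\ge\gamma^2s\ge\kappa e^{-\theta}\ge\sqrt\kappa$. Now let
$|x|\le4\log\kappa$. At least $\lfloor1+2/\theta\rfloor\ge1/(2\gamma)$
integers $j$ satisfy $|x+\theta j|\le1+\theta/2$, and each of them has
$|j|\le C\sqrt s$. Hence
\[
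G(x)\ge\frac{c\,e^{-\theta/2}}{\gamma\sqrt s}\ge\frac{c}{\sqrt\kappa}.
\]
The event $|\xi|>4\log\kappa$ contributes at most $2\kappa^{-4}$ to $Z$, which
gives the bound with $Z-2\kappa^{-4}$. The bound with $\ef$ follows from
$G(\xi)\ge e^{-|\xi|}G(0)$ and $e^{-|\xi|}\sech\xi=1-|t|$.
\end{proof}

One layer sees the features of the neighbours in place of their labels. The
resulting loss in the exponent is
\begin{equation}\label{eq:delta}
\delta=\Delta\,\Eb\Big[\sqrt{1-\gamma^2t^2}-\sqrt{1-\gamma^2}\Big]
=\kappa\,\Eb\,\frac{1-t^2}{\sqrt{1-\gamma^2t^2}+\sqrt{1-\gamma^2}}.
\end{equation}
The first expression is at most $H$. The denominator in the second lies
between $\max\{\sqrt{1-t^2},2\sech\theta\}$ and $2$. Thus
\begin{equation}\label{eq:deltabounds}
\kappa\ef\le\delta\le\min\{H,\ \kappa Z,\ 2\kappa\ef\cosh\theta\}.
\end{equation}

\begin{lemma}[one layer]\label{lem:one}\leavevmode
\begin{enumerate}
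\item $\err(1)\le Ze^{\delta-H}$ and
$\err(1)\le4\eor+3Z\delta e^{\delta-H}$.
\item $\err(1)\le(4+12\kappa e^{2\kappa})\,\eor$.
\item If $\kappa\ge2$, $ab\ge1$ and $Z\le4\kappa^{-4}$, then $\err(1)\le C\eor$.
\item If $\kappa\ge1$, every classifier of depth at most one has error at
least $c\,\ef\,e^{\delta-H}/\sqrt\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an observation with class densities $p$ and $q$, put
$\mathsf m=\int2pq/(p+q)$. This quantity lies between two and four times the
Bayes error, and it is at least $\int_{\{p\le q\}}p$. Let $\Omega$ have
density $\frac12\sech(\pi\omega/2)$, so that $\E e^{i\Omega x}=\sech x$ and
$\E\Omega^2=1$. Then
\[
\mathsf m=\E_\Omega\int\sqrt{pq}\;(p/q)^{i\Omega/2}.
\]
The inner integral is the Hellinger transform, which is multiplicative over
conditionally independent observations.

Put $\chi_\omega(x)=\sqrt{1-x^2}\cos(\omega\artanh x)$. By symmetry, the
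transform of the root feature is $\Eb\chi_\omega(t)$. Given $y_o=\pm1$, a
child's feature has law $(1\pm\gamma t)\Pb$, so its transform is
$\Eb\chi_\omega(\gamma t)$. A child's label has transform
$\chi_\omega(\gamma)$. Averaging over the Poisson number of children, we
obtain for the depth-one observation and for the oracle
\[
\mathsf m_1=\E_\Omega\Big[\Eb\chi_\Omega(t)\;
e^{\Delta(\Eb\chi_\Omega(\gamma t)-1)}\Big],\qquad
\mathsf m_{\rm or}=\E_\Omega\Big[\Eb\chi_\Omega(t)\;
e^{\Delta(\chi_\Omega(\gamma)-1)}\Big].
\]
Both exponents are at most $\delta-H$, and $|\Eb\chi_\omega(t)|\le Z$. The
statistic $T_1$ is the log-likelihood ratio of the depth-one observation, so
$\err(1)\le\mathsf m_1\le Ze^{\delta-H}$.

For $y\ge0$ we have
$|\sin\omega y|\le(1+|\omega|)y/(1+y)\le(1+|\omega|)\tanh y$. Differentiating
$\chi_\omega$ therefore gives
\[
|\chi_\omega'(x)|\le(1+|\omega|+\omega^2)\frac{x}{\sqrt{1-x^2}}
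\qquad(0\le x<1).
\]
Integrate from $\gamma|t|$ to $\gamma$. This shows that the two exponents
differ by at most $(1+|\omega|+\omega^2)\delta$. By the mean value theorem,
$\mathsf m_1\le\mathsf m_{\rm or}+3Z\delta e^{\delta-H}$, which completes (i).

For (ii), \eqref{eq:deltabounds} and Lemma~\ref{lem:oracle}(i) give
$3Z\delta e^{\delta-H}\le3\kappa Z^2\le12\kappa e^{2H}\eor$.

For (iii), \eqref{eq:deltabounds} and \eqref{eq:range} give $\delta\le1$ and
$\delta\le3\kappa^2\ef$. So $Z\delta e^{\delta-H}\le C\kappa^{-2}\ef e^{-H}$,
which is at most $C\eor$ by Lemma~\ref{lem:oracle}(ii).

For (iv), \eqref{eq:elem} gives
$\chi_0(x)-\chi_\omega(x)\le\frac32\omega^2x^2$. The observation consisting of
the children's features alone therefore has
\[
\mathsf m\ge e^{\delta-H}\,\E e^{-3\kappa\Omega^2/2}
\ge c\,e^{\delta-H}/\sqrt\kappa.
\]
Since $\min(pp',qq')\ge\min(p,q)\min(p',q')$, adding the root feature
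multiplies the Bayes error by at least $2\ef$.
\end{proof}

We next study larger depths. Fix $\ell\ge2$ and put
$\Theta=\vartheta\kappa^{\ell-2}$. For a vertex $v$ in generation $k\ge1$, let
$U_k$ be $y_v$ times the total contribution of its subtree to $T_\ell$. By
symmetry its law does not depend on $y_v$, and
\begin{equation}\label{eq:U}
U_k\overset{d}{=}M_k(X)+\sum_{i=1}^{\Poi(\Delta)}\sigma_iU_{k+1}^{(i)},
\qquad U_{\ell+1}=0.
\end{equation}
Here $X\sim\Prob_+$, the signs $\sigma_i$ have mean $\gamma$, and all
variables on the right are independent. Let $u_k=\E U_k$. Then
\begin{equation}\label{eq:Y}
T_\ell=2\xi_o+u_1Y,\qquad Y=\sum_{v\in N_1}y_vV_v,
\end{equation}
where the $V_v$ are independent copies of $V=U_1/u_1$, independent of the
oracle's data. Note that $w_\ell=2\theta/u_1$.

\begin{lemma}[subtree sums]\label{lem:sub}\leavevmode
\begin{enumerate}
\item If $\kappa\ge2$ and $1\le k\le\ell$, then
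\[
u_k\ge2\vartheta\gamma^k\kappa^{\ell-k},\qquad
\nu_k:=\frac{\Var U_k}{u_k^2}\le\frac{2r^2}{\vartheta\kappa^{\ell-k}}+\frac2\kappa.
\]
\item If $\kappa\ge30$, $\Theta\ge r^2$ and $|z|\le\sqrt\kappa$, then
$\E e^{z(V-1)}\le e^{5z^2/\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Convexity of $\artanh$ on $[0,1)$ gives
$2\gamma^k|t|\le|M_k|\le2r\gamma^k|t|$. Hence
\begin{equation}\label{eq:M}
\E_+M_k=\Eb[tM_k]\ge2\gamma^k\vartheta,\qquad
\E_+M_k^2\le4r^2\gamma^{2k}\vartheta.
\end{equation}

(i) By \eqref{eq:U}, $u_k=\E_+M_k+\gamma\Delta u_{k+1}$ and
$\Var U_k=\Var_+M_k+\Delta\E U_{k+1}^2$. The first identity gives the bound on
$u_k$. The second then gives $\nu_\ell\le r^2/\vartheta$ and
\[
\nu_k\le\frac{r^2}{\vartheta}\kappa^{-2(\ell-k)}+\frac{1+\nu_{k+1}}{\kappa}
\qquad(k<\ell).
\]
Iterating this inequality proves (i).

(ii) Put $g_k=M_k/u_1$. By (i), $|g_k|\le r\gamma^{k-1}|t|/(\Theta\kappa)$.
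Therefore $|g_k|\le1/\kappa$ and $\E_+g_k^2\le\gamma^{2k-2}\kappa^{-\ell}$.
Also $u_{k+1}/u_1\le(\gamma\Delta)^{-k}$. Define
\[
\lambda_k=\max_\pm\log\E e^{\pm z(U_k-u_k)/u_1}\ge0,\qquad
R_k=\Delta^{k-1}\lambda_k.
\]
We show by downward induction that $R_k\le5z^2/\kappa$, starting from
$R_{\ell+1}=0$. Suppose that this holds for all indices above $k$. Since
$\Delta\ge\gamma\Delta\ge\kappa$, we have
$\lambda_{k+1}+|z|(\gamma\Delta)^{-k}\le5/\kappa+\kappa^{-1/2}\le1$. Apply the
Poisson exponential formula to \eqref{eq:U}, and use $e^x\le1+x+x^2$ for
$|x|\le1$. This gives
\[
\lambda_k\le z^2\E_+g_k^2+
\Delta\big(\lambda_{k+1}+2\lambda_{k+1}^2+2z^2(\gamma\Delta)^{-2k}\big),
\]
and hence
\[
R_k\le R_{k+1}+2\Delta^{-k}R_{k+1}^2+z^2\kappa^{k-1-\ell}+2z^2\kappa^{-k}.
\]
Sum these inequalities over the indices from $k$ to $\ell$, using
$R_j^2\le25z^2/\kappa$ for $j>k$. We obtain
\[
R_k\le\frac{3z^2}{\kappa-1}+\frac{50z^2}{\kappa(\Delta-1)}\le\frac{5z^2}{\kappa}.
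\]
The case $k=1$ is the claim.
\end{proof}

The next lemma replaces $Y$ by the true vote $J$ at the cost of a constant
factor and a small additive term. The reason this is possible is that the
exponential tilt used to bound the error lowers the mean degree of the root
from $\Delta$ to $s$.

\begin{lemma}[comparison with the true vote]\label{lem:compare}
Let $\kappa\ge\kappa_0$, $ab\ge1$, $\ell\ge\ell_\vartheta$ and
$\beta\in[0,1]$. Then
\[
\Prob(\beta\xi_o+\theta Y\le0)\le
C\,\E\min\big\{1,e^{-2(\beta\xi_o+\theta J)}\big\}+2\kappa^{-5}e^{-H}.
\]
\end{lemma}

\begin{proof}
Write $A=\beta\xi_o+\theta J$, $d_o=|N_1|$ and $\eta=20\theta^2/\kappa$. The
indicator of the event is at most
\[
\min\{1,e^{-2A-2\theta(Y-J)}\}\le\min\{1,e^{-2A}\}\big(1+e^{-2\theta(Y-J)}\big).
\]
By \eqref{eq:range}, $\Theta\ge\kappa\ge r^2$ and $2\theta\le\sqrt\kappa$.
Condition on the oracle's data and apply Lemma~\ref{lem:sub}(ii) to each
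child. The probability is then at most
$2\,\E[\min\{1,e^{-2A}\}e^{\eta d_o}]$.

Let $K$ be an absolute constant. The event $\eta d_o\le K$ contributes at most
$2e^K\,\E\min\{1,e^{-2A}\}$. On its complement, use
$\min\{1,e^{-2A}\}\le e^{-A}$. Since $\E_+e^{-2\xi}=1$, Jensen's inequality
gives $\E_+e^{-\beta\xi}\le1$. Also
$\E[e^{-\theta J};d_o=n]=e^{-\Delta}s^n/n!$. With $N\sim\Poi(s)$, the
complement therefore contributes at most
\[
2e^{-H}\,\E[e^{\eta N};N>K/\eta]
\le2e^{-H}\exp\big((e-1)s-(1-\eta)K/\eta\big).
\]
Here we used $\eta\le1/2$, which holds for $\kappa\ge\kappa_0$. By
\eqref{eq:elem}, $\eta s=20r^2\sech\theta\le60$. So for a large enough $K$ the
last display is at most $2e^{-H-1/\eta}$. Finally,
$1/\eta\ge c\kappa/\log^2\kappa\ge5\log\kappa$.
\end{proof}

\begin{lemma}[two layers can outweigh the root]\label{lem:drown}
Let $\kappa\ge\kappa_0$, $ab\ge1$, $\ell\ge2$ and $\Theta\ge1/2$. Then
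\[
\Prob(T_\ell<0)\ge c\,\F\;\Prob_+\big(M_0<\tfrac14\Theta\kappa^{1/4}\big).
\]
\end{lemma}

\begin{proof}
Put $h=\Theta\kappa^{1/4}/4$ and $R=T_\ell-T_0$. Given $y_o$, the variable $R$
is independent of $X_o$. It thus suffices to prove $\Prob(R\le-h)\ge c\F$.
Lemma~\ref{lem:sub}(i) gives $\nu_1\le6r^2/\kappa$ and $\nu_2\le5r^2$.

Suppose that the root has $n$ positive and $n+j$ negative children, where
$j\ge0$. Pair each positive child with a negative one. Conditionally on these
counts, $R$ is then a symmetric variable minus an independent sum of $j$
copies of $U_1$.

\emph{Case 1: $\gamma\le1/2$.} Let $1/\gamma\le j\le2/\gamma$. By Chebyshev's
inequality, with probability at least $1/2$ the sum of the $j$ copies is at
least $ju_1/2\ge\Theta\kappa\ge h$. Hence $\Prob(R\le-h\mid J=-j)\ge1/4$.
There are at least $1/(2\gamma)$ such integers $j$, and each satisfies
$\theta j\le4$ and $j\le3\sqrt s$. By \eqref{eq:J} and \eqref{eq:llt}, their
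total contribution is at least $ce^{-H}/(\gamma\sqrt s)\ge c\F$.

\emph{Case 2: $\gamma>1/2$.} We use the event that $j=0$ and $n\ge1$. Since
$p_s(0)\ge(1+s^2/4)e^{-s}$, its probability is
\[
e^{-H}\big(p_s(0)-e^{-s}\big)\ge\tfrac15e^{-H}p_s(0)\ge c\F.
\]
Condition on such a value of $n$, and choose a negative child $v$ of the root.
Give $v$ another $m=\lceil\kappa^{1/4}\rceil$ negative children, with
independent subtrees. For $N\sim\Poi(x)$, the total variation distance between
$N$ and $N+1$ is $\frac12\E|N/x-1|\le1/(2\sqrt x)$. Here $x=a/2\ge\kappa/2$,
so the modification changes the law of $R$ by at most $m/\sqrt\kappa$.

The modified statistic is the symmetric variable $R$ minus an independent sum
of $m$ copies of $U_2$. With probability at least $1-20r^2/m\ge1/2$, that sum
is at least $mu_2/2\ge m\gamma^2\Theta\ge h$. The conditional probability of
$R\le-h$ is therefore at least $1/4-m/\sqrt\kappa\ge1/8$.
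\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}}

Let $D_k=\sum_{v\in N_k}y_v$. For $\kappa>1$, the martingale
$W_k=D_k/(\gamma\Delta)^k$ converges in $L^2$ to a limit $W$ with mean $1$ and
variance $1/(\kappa-1)$; see \cite{ks} or \cite[Lemma~4.3]{bar}. By
\eqref{eq:M}, the difference between $T_\ell-T_0$ and
$\sum_{k=1}^\ell(\E_+M_k)D_k$ has second moment $O(\kappa^\ell)$ as
$\ell\to\infty$. On the other hand,
\[
\E(T_\ell-T_0)=\sum_{k=1}^\ell(\E_+M_k)(\gamma\Delta)^k\ge2\vartheta\kappa^\ell.
\]
It follows that $T_\ell/\E(T_\ell-T_0)\to W$ in probability, and so
\begin{equation}\label{eq:W}
\Prob(W<0)\le\liminf_\ell\err(\ell)\le\limsup_\ell\err(\ell)\le\Prob(W\le0).
\end{equation}

\emph{Step 1: the explicit bound.} For $z>0$, define $A_k$ and $B_k$ by
$\E e^{\pm zD_k}=e^{A_k\pm B_k}$. Then $A_0=0$, $B_0=z$, and
\[
A_{k+1}=\Delta(e^{A_k}\cosh B_k-1),\qquad B_{k+1}=\gamma\Delta e^{A_k}\sinh B_k.
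\]
In particular, $A_k\ge0$ and $B_k\ge(\gamma\Delta)^kz$. We claim that
$A_k\le B_k^2/(2(\kappa-1))$. This follows by induction from
$\cosh B-1\le\frac12\sinh^2B$, because
\[
A_{k+1}\le\Delta e^{A_k}(\cosh B_k-1+A_k)
\le\frac{\kappa\Delta e^{A_k}\sinh^2B_k}{2(\kappa-1)}
\le\frac{B_{k+1}^2}{2(\kappa-1)}.
\]
By continuity we may choose $z$ so that $B_k=\kappa-1$. For $x>0$, Markov's
inequality then gives
\[
\Prob(W_k\le x)\le e^{z(\gamma\Delta)^kx+A_k-B_k}\le e^{(\kappa-1)(x-1/2)}.
\]
Let $k\to\infty$ and then $x\downarrow0$. With \eqref{eq:W}, this proves (i).

\emph{Step 2: the upper bound in \textup{(ii)}.} If $\kappa\le\kappa_0$, then
$\F\ge c$ and there is nothing to prove. Otherwise
$u_1\ge2\gamma\kappa\Theta\ge2\theta$. By \eqref{eq:Y}, we may apply
Lemma~\ref{lem:compare} to $T_\ell$ with $\beta=2\theta/u_1$. Since
$\E_+e^{-2\beta\xi}\le1$, Jensen's inequality and \eqref{eq:lattice} give
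\[
\E\min\{1,e^{-2(\beta\xi_o+\theta J)}\}\le\E\min\{1,e^{-2\theta J}\}
=e^{-H}G(0)\le C\F.
\]
The remaining term $2\kappa^{-5}e^{-H}$ is also at most $C\F$.

\emph{Step 3: the lower bound in \textup{(ii)}.} If $\kappa\ge\kappa_0$, let
$\ell\to\infty$ in Lemma~\ref{lem:drown}. Now let $2\le\kappa\le\kappa_0$.
Given $J=-j\le-1$, the variable $\gamma\Delta W$ is a symmetric variable minus
an independent sum of $j$ copies of $W$. By Cantelli's inequality, that sum is
positive with probability at least $1/2$. Thus
$\Prob(W<0)\ge\frac14\Prob(J\le-1)$. By \eqref{eq:range}, $r$ is bounded in
this range. Summing \eqref{eq:J} over $-1/\gamma\le J\le-1$ and using
\eqref{eq:llt} gives $\Prob(J\le-1)\ge c\F$. \qed

\subsection{Proof of Theorem~\ref{thm:repair}}

Only the last inequality needs proof. If $\kappa\le\kappa_0$ or
$Z\le4\kappa^{-4}$, then $\err(1)\le C\eor$ by Lemma~\ref{lem:one}(ii) or
(iii). Otherwise, the reweighted statistic equals $2(\xi_o+\theta Y)$, and we
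apply Lemma~\ref{lem:compare} with $\beta=1$. The expectation in that lemma
equals $2\eor$, because $2(\xi_o+\theta J)$ is the oracle's log-likelihood
ratio. Lemma~\ref{lem:oracle}(ii) gives $\eor\ge c\kappa^{-9/2}e^{-H}$, which
absorbs the remaining term. \qed

\subsection{Proof of Theorem~\ref{thm:price}}

Part (i) follows from Lemma~\ref{lem:one}(ii). Together with $\Pi\ge1$ and
\eqref{eq:range}, it also settles (ii) and (iii) for $\kappa\le\kappa_0$. We
now assume $\kappa\ge\kappa_0$.

\emph{Step 1: in Example~\ref{ex:main}, every depth has error at least $c\F$.}
Put $t_0=\tanh(\theta/2)\le\gamma$. Then
$1-\gamma^2t_0^2\le1-t_0^4\le2(1-t_0^2)$, so \eqref{eq:delta} gives
\[
\delta\ge\frac{\kappa f\sech(\theta/2)}{2\sqrt2}\ge3\log\kappa.
\]
Also $Z\ge f\sech(\theta/2)\ge1/\kappa$, and therefore
$\ef\ge1/(4\kappa^2)$. By Lemma~\ref{lem:one}(iv), the error at depths $0$ and
$1$ is at least $ce^{-H}$. By \eqref{eq:range}, this is at least $c\F$.

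For $\ell\ge2$ we have
$\Theta\ge\vartheta\ge(1-f)(1-4\kappa^{-4})\ge1/2$. Moreover,
$|M_0|\le4\log\kappa<\kappa^{1/4}/8$. Lemma~\ref{lem:drown} gives
$\err(\ell)\ge c\F$.

\emph{Step 2: in Example~\ref{ex:main}, the optimal error is much smaller.}
At $x=\pm\theta/2$, the sum in \eqref{eq:lattice} equals
$1/\sinh(\theta/2)$. Insert this in \eqref{eq:oracle}, and use
$\sech(2\log\kappa)\le2\kappa^{-2}$ for the other two values:
\[
\eor\le C\frac{e^{-H}}{\sqrt s}\Big(\frac{f}{\sinh\theta}+\frac{1}{\gamma\kappa^2}\Big)
\le C\F\Big(\frac{f}{\cosh\theta}+\frac1{\kappa^2}\Big)
\le C\F\,\frac{\log\kappa}{\Gamma\kappa}.
\]
By Theorem~\ref{thm:repair}, $\err^*\le C\eor$. Together with Step 1, this
proves the lower bound in (ii).

\emph{Step 3: the upper bound when $ab\ge1$.} Take any feature law. If
$Z\le4\kappa^{-4}$, use Lemma~\ref{lem:one}(iii). Otherwise
Lemma~\ref{lem:oracle}(ii) gives $\eor\ge cZe^{-H}/\sqrt\kappa$. By
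Lemma~\ref{lem:one}(i) and Theorem~\ref{thm:floor}(ii),
\begin{equation}\label{eq:tradeoff}
\frac{\err(1)}{\eor}\le C\sqrt\kappa\,e^{\delta},\qquad
\frac{\err(\ell_\vartheta)}{\eor}\le\frac{C\Gamma}{Z}.
\end{equation}
Recall that $\delta\le\kappa Z$. If $\kappa Z\le\frac14\log\kappa$, the first
ratio is at most $C\kappa^{3/4}$. Otherwise the second is at most
$C\Gamma\kappa/\log\kappa$. This completes (ii).

\emph{Step 4: the upper bound when $ab<1$.} Here
$\kappa=\Delta-s^2/\Delta\ge\Delta-1$, so $\kappa\le a\le3\kappa$. Also
$e^{-H}\le e^{1-\Delta}$, and $\eor\ge e^{-\Delta}\ef\ge e^{-\Delta}Z^2/4$. If
$\kappa Z\le\frac14\log\kappa$, then Lemma~\ref{lem:one}(i) gives
\[
\err(1)\le4\eor+3\kappa Z^2e^{\kappa Z+1-\Delta}\le C\kappa^{5/4}\eor.
\]

Suppose instead that $\kappa Z>\frac14\log\kappa$. Then
$\sqrt b/a\le a^{-3/2}\le Z/4$, so Lemma~\ref{lem:oracle}(i) gives
\begin{equation}\label{eq:smallb}
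\eor\ge ce^{-\Delta}\max\{\ef,\ Z\sqrt b,\ Z^2\}.
\end{equation}
Let $z=\min\{\theta,2\log a\}\le\sqrt\kappa$. Choose $\ell$ so large that
$\Theta\ge r^2$ and $u_1\ge z$. Isolated roots contribute at most
$2e^{-\Delta}\ef$ to $\err(\ell)$. For the other roots, use \eqref{eq:Y} and
$\E_+e^{-2z\xi/u_1}\le1$ to obtain
\[
\Prob(T_\ell\le0,\ N_1\ne\emptyset)\le\E[e^{-zY};N_1\ne\emptyset]
=e^{-\Delta}(e^x-1),
\]
where $x=\frac a2\E e^{-zV}+\frac b2\E e^{zV}$. By Lemma~\ref{lem:sub}(ii),
\[
x\le\tfrac12(ae^{-z}+be^z)e^{5z^2/\kappa}\le2\max\{s,1/a\}\le2.
\]
Hence $\err(\ell)\le Ce^{-\Delta}(\ef+s+1/a)$. Compare these three terms with
the three in \eqref{eq:smallb}:
\[
\frac{\err(\ell)}{\eor}\le C\Big(1+\frac{\sqrt a}{Z}+\frac1{aZ^2}\Big)
\le C\frac{\kappa^{3/2}}{\log\kappa}.
\]
This proves (iii).

For the final assertion, recall that $\Gamma\le\sqrt{3\kappa}$ whenever
$ab\ge1$. When $ab=1$, the ratio $\kappa=\Delta-1/\Delta$ takes every positive
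value, and $\Gamma=\sqrt a\ge\sqrt\kappa$. \qed

\subsection{Proofs of Corollary~\ref{cor:law} and Proposition~\ref{prop:gauss}}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
The function $x^{3/2}/\log x$ is increasing on $[2,\infty)$. For
$\kappa\le2$, use Theorem~\ref{thm:price}(i). For $\kappa\ge2$,
Theorem~\ref{thm:floor}(i) gives $\err^*\le e^{-(\kappa-1)/2}$. Hence
$\kappa\le2L$, and the upper bound follows from Theorem~\ref{thm:price}.

For the lower bound, take Example~\ref{ex:main} with $ab=1$ and
$\kappa\to\infty$. Since $Z\ge1/\kappa$, Lemma~\ref{lem:oracle}(i) gives
$\err^*\ge e^{-2\kappa}/(4\kappa^2)$. Thus $L\asymp\kappa$, and Steps 1 and 2
of the preceding proof give the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
In this proof constants may depend on $\gamma_0$. By
Theorem~\ref{thm:price}(i), we may assume that $\kappa$ is large. Then
$s\ge\kappa/\cosh\theta\ge1$ and $\Gamma\asymp1$. For Gaussian features,
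$Z=e^{-\zeta^2/2}$ and $\ef=\Phi(-\zeta)\asymp Z/(1+\zeta)$. By
\eqref{eq:deltabounds}, $\kappa\ef\le\delta\le C\kappa\ef$.

For the upper bound, Lemma~\ref{lem:one}(iii) and the first inequality in
\eqref{eq:tradeoff} handle the cases $Z\le4\kappa^{-4}$ and
$\delta\le\frac14\log\kappa$. In the remaining case,
$\ef\ge c\log\kappa/\kappa$. Either $Z\ge\kappa^{-1/2}$ or
$\zeta\ge\sqrt{\log\kappa}$, and both alternatives give
$Z\ge c(\log\kappa)^{3/2}/\kappa$. Now apply the second inequality in
\eqref{eq:tradeoff}.

For the lower bound, choose $\zeta$ so that $\ef=3\log\kappa/\kappa$. Then
$\delta\ge3\log\kappa$, so Lemma~\ref{lem:one}(iv) gives error at least $c\F$
at depths $0$ and $1$. Also $\vartheta\ge1-4\ef\ge1/2$, and the median of
$M_0$ under $\Prob_+$ is $2\zeta^2\le4\log\kappa$. Lemma~\ref{lem:drown}
therefore gives $\err(\ell)\ge c\F$ for every $\ell\ge2$. Finally,
Theorem~\ref{thm:repair} and Lemma~\ref{lem:oracle}(ii) give
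$\err^*\le CZ\F\le C\F(\log\kappa)^{3/2}/\kappa$.
\end{proof}

\section{Discussion and open problems}

\paragraph{Design implications.}
In the pairwise rule, depth controls two things at once. It sets how
accurately the labels of the neighbours are estimated, and it sets how heavily
those estimates count against the feature of the root. Example~\ref{ex:main}
shows that no single depth need get both right. Theorem~\ref{thm:repair} shows
that, for $\kappa\ge2$ and $ab\ge1$, one more parameter is enough up to a
constant factor. This gives a statistical reason to learn hop weights, as is
done in \cite{gpr}, even when the edge signal is known.

\paragraph{Sharpness and limitations.}
For $ab<1$ we prove only upper bounds on $\Pi(a,b)$. They suffice for the
worst case at a given $\kappa$ and for Corollary~\ref{cor:law}, but they do
not give the order of the price at each such pair $(a,b)$. The constants $c$,
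$C$ and $\kappa_0$ have not been optimized. Our theorems give orders of
growth, and they give no useful numerical certificate at the small parameters
simulated in \cite{bar}. The leading constant of $\Pi(a,b)$ at fixed $\gamma$
remains open.

\paragraph{Extensions.}
The factor $(a/b)^{1/4}$ comes from the lattice $\theta\mathbb Z$ on which the
oracle's graph evidence lies. With more classes this lattice has higher
dimension, and we do not know the resulting price. It is also natural to ask
for a comparison of advantages over random guessing, which is the relevant
scale when $\err^*$ is close to $1/2$.

\end{document}
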